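# Sharp Error Bounds for Projected Linear Equations over Arbitrary Approximation Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Bertsekas bounded the error of a nonsingular projected linear equation by a computable multiple of the distance from the true solution to the approximation subspace. This paper extends their bound from subspaces to arbitrary sets. The norm is weighted Euclidean, the low order data are exact, and the approximation may lie in the closed convex hull of the set. No contraction is assumed.

The new constant varies over the set and equals theirs on a subspace. If it is finite throughout the set, it is optimal at every point among methods that use the same data and are exact on the set. This removes a factor of 2 from earlier bounds for general sets. A companion theorem characterizes the attainable bounds with an additive penalty, and covers singular projected equations.

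**Outline**

1. Introduction
2. Data-Dependent Analysis for General Sets
3. Applications and Comparisons
4. Discussion

## 1. Introduction

### 1.1 Projected Equations and Approximation Sets

Let $x^*\in\mathbb R^n$ be a solution of
$$x=Ax+b .$$
Fix positive weights $\xi$, and write
$$\Xi=\operatorname{diag}(\xi),\quad \langle x,y\rangle=x'\Xi y,\quad \|x\|^2=\langle x,x\rangle,\quad L=I-A .$$
Adjoints and orthogonality refer to this inner product, so $A^*=\Xi^{-1}A'\Xi$.

Let the $k$ columns of $\Phi$ be a basis of a subspace $S$, and let $\Pi$ project on $S$. A vector $\bar x\in S$ solves the projected equation $x=\Pi(Ax+b)$ exactly when $\Phi'\Xi L\bar x=\Phi'\Xi b$. Thus $S$ supplies both the candidate solutions and the tests applied to them. I separate these roles.

- **Candidates:** any set $U\subseteq\mathbb R^n$ with at least two points. Examples are unions of subspaces, sparse combinations of basis functions, and the outputs of a neural network.
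- **Tests:** the columns of any $n\times m$ matrix $\Psi$, with $m<n$.

The classical case is $U=S$, $\Psi=\Phi$.

A *method* is a map from $c=\Psi'\Xi b$ to a vector $\hat x$. It may depend on $A,\xi,\Psi,U$ in any way. It *guarantees* a bound if the bound holds for every $b$ and every solution $x^*$. It is *exact on $U$* if it returns $x^*$ whenever $x^*\in U$.

### 1.2 Known Error Bounds

**Contraction case.** If $\|\Pi A\|\le\alpha<1$, the standard bound [2] is
$$\|x^*-\bar x\|\le(1-\alpha^2)^{-1/2}\,\|x^*-\Pi x^*\| .$$

**Subspaces, without contraction.** Assuming that $I-\Pi A$ is invertible, Yu and Bertsekas [1, Theorem 2] proved
$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G_2)}\;\|x^*-\Pi x^*\| .\tag{1}$$
Here $\sigma(\cdot)$ is the spectral radius, and
$$B=\Phi'\Xi\Phi,\quad M=\Phi'\Xi A\Phi,\quad R=\Phi'\Xi AA^*\Phi,\quad F=(I-B^{-1}M)^{-1},$$
$$G_2=B^{-1}F'BFB^{-1}(R-MB^{-1}M').$$

- Scherrer [3] derived this constant as the norm of an oblique projection.
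- Mou, Pananjady and Wainwright [4] and Amortila, Jiang and Szepesvári [5] proved lower bounds that match related factors up to constants.
- For a subspace and general linear measurements, the optimal constant is known from data assimilation [6].

**General sets.** Bertsekas [7] studied projected equations over convex sets. For arbitrary sets, the closest result I know is due to Bourrier et al. [8], who extend [9]. They define a null space constant $\mu$. No method guarantees a factor below $\mu$, and the factor $2\mu$ is attainable up to an arbitrarily small additive error. A similar factor of 2 appears in [10].

### 1.3 Form of the New Bounds

The main result, Theorem 2, gives a vector $\hat x\in\overline{\operatorname{conv}}\,U$ with
$$\|x^*-\hat x\|\le\inf_{u\in U,\ \tau(u)<\infty}\sqrt{1+\tau(u)}\;\|x^*-u\| .$$

- Under the assumptions of (1), $\hat x=\bar x$ and $\tau\equiv\sigma(G_2)$.
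- The constant of [8] is $\mu=\sup_u\sqrt{1+\tau(u)}$, so the gap between $\mu$ and $2\mu$ closes for Euclidean norms.
- No method that is exact on $U$ has a smaller constant at even one point $u$.

In particular, (1) itself cannot be lowered with the same data. Smaller constants become possible when $U$ is a subset of $S$, or when an additive term is allowed. Theorem 1 settles the second case.

## 2. Data-Dependent Analysis for General Sets

### 2.1 Motivations

**Motivation I: the data reveal one orthogonal component of the error.** Let $W$ be the range of $L^*\Psi$. Split each vector into an observed part $x_o\in W$ and a hidden part $x_h\in W^\perp$. Put $|x|_o=\|x_o\|$ and $|x|_h=\|x_h\|$, so that
$$\|x\|^2=|x|_o^2+|x|_h^2 .$$
Since $c=\Psi'\Xi Lx^*$, the vectors with the same data as $x^*$ form the set $x^*+W^\perp$.

Let $\Gamma=\Psi'\Xi LL^*\Psi$, an $m\times m$ matrix with pseudoinverse $\Gamma^+$. Then
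$$|x|_o^2=(\Psi'\Xi Lx)'\,\Gamma^+(\Psi'\Xi Lx).\tag{2}$$
The observed error of any $y$ is therefore computable:
$$\rho(y):=|x^*-y|_o^2=(c-\Psi'\Xi Ly)'\,\Gamma^+(c-\Psi'\Xi Ly).$$
If $\Psi=\Phi$, then $\Gamma=B-M-M'+R$. If also $U\subseteq S$, the methods below use only $B,M,R,c$ and the coefficient vectors of $U$.

**Motivation II: selecting a single candidate loses a factor close to 2.** Take unit vectors $a\in W$ and $z\in W^\perp$, a number $t>0$, and $U=\{\pm(a+tz)\}$. Put $\mu=\sqrt{1+t^2}$. The two solutions $x^*=\pm\mu z$ both give $c=0$. For one of them, a method with values in $U$ has
$$\frac{\|x^*-\hat x\|^2}{\operatorname{dist}(x^*,U)^2}=\frac{1+(\mu+t)^2}{1+(\mu-t)^2}=(\mu+t)^2 .$$
To reach the factor $\mu$, candidates must be mixed.

Simply replacing $U$ by its convex hull can destroy the constant (Section 3.2). The aim is to mix candidates while keeping a constant that is determined by $U$ itself.

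### 2.2 Technical Lemmas

**Lemma 1.** *For all $y,u\in\mathbb R^n$ and $s>0$,*
$$\max_{x\in x^*+W^\perp}\Big\{\|x-y\|^2-(1+s)\|x-u\|^2\Big\}=\rho(y)+(1+s)\Big(\frac{|u-y|_h^2}{s}-\rho(u)\Big).\tag{3}$$

*Proof.* The observed parts contribute $\rho(y)-(1+s)\rho(u)$. For the hidden parts,
$$|x-y|_h^2\le(1+s)|x-u|_h^2+(1+1/s)|u-y|_h^2 ,$$
with equality when $x_h=u_h+(u_h-y_h)/s$. ∎

For $u\in U$, $s>0$ and $\gamma\ge0$, define
$$Y(u,s,\gamma)=\Big\{y\in\overline{\operatorname{conv}}\,U:\ \rho(y)+\frac{|u-y|_h^2}{s}\le\rho(u)+\gamma\Big\}.\tag{4}$$
This set depends on $x^*$ only through $c$. It is closed and convex. It is also bounded, because (4) bounds both $|y|_o$ and $|y|_h$. By Lemma 1,
$$y\in Y(u,s,\gamma)\ \Longrightarrow\ \|x^*-y\|^2\le(1+s)\big(\|x^*-u\|^2+\gamma\big).\tag{5}$$

**Lemma 2.** *Let $|\cdot|^2$ be a positive semidefinite quadratic form. Take finitely many points $u_i$, probabilities $\pi_i$ and numbers $\beta_i\ge0$, and put $\bar u=\sum_i\pi_iu_i$. Then*
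$$\sum_i\pi_i\beta_i|u_i-\bar u|^2\le\frac12\sum_{i,j}\pi_i\pi_j\max\{\beta_i,\beta_j\}\,|u_i-u_j|^2 ,$$
*with equality if all $\beta_i$ are equal.*

*Proof.* For any index set $C$, expanding the squares gives
$$\frac12\sum_{i,j\in C}\pi_i\pi_j|u_i-u_j|^2=\pi(C)\sum_{i\in C}\pi_i|u_i-\bar u|^2-\Big|\sum_{i\in C}\pi_i(u_i-\bar u)\Big|^2\le\sum_{i\in C}\pi_i|u_i-\bar u|^2 .$$
Equality holds when $C$ contains every index. Subtracting the inequality from that equality yields
$$\sum_{i\notin C}\pi_i|u_i-\bar u|^2\le\frac12\sum_{i\notin C\text{ or }j\notin C}\pi_i\pi_j|u_i-u_j|^2 .$$
Take $C=\{i:\beta_i\le t\}$ and integrate over $t\ge0$. ∎

Choose an orthonormal basis $v_1,\dots,v_k$ of $S$ that diagonalizes the form $|\cdot|_o^2$. Put
$$\theta_i=|v_i|_o^2\in[0,1],\qquad \sigma_i=(1-\theta_i)/\theta_i\in[0,\infty].$$

**Lemma 3.** *If $\Psi=\Phi$ and $I-\Pi A$ is invertible, then $\sigma_1,\dots,\sigma_k$ are the eigenvalues of $G_2$.*

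*Proof.* Put $E=B-M$ and $N=R-MB^{-1}M'$. Then $E^{-1}=FB^{-1}$, and $\Gamma=EB^{-1}E'+N$. Since $E=(L^*\Phi)'\Xi\Phi$ is invertible, $L^*\Phi$ has full column rank, so $\Gamma$ is invertible.

We have $\|\Phi r\|^2=r'Br$ and $|\Phi r|_o^2=r'E'\Gamma^{-1}Er$. The numbers $1/\theta_i=1+\sigma_i$ are therefore the eigenvalues of
$$(E'\Gamma^{-1}E)^{-1}B=I+(FB^{-1}N)(B^{-1}F'B).$$
Interchanging the last two factors preserves eigenvalues and gives $I+G_2$. ∎

### 2.3 Main Results: The Penalized Bound

Fix $s>0$ and a penalty $\gamma:U\to[0,\infty)$. We ask when a method can guarantee
$$\|x^*-\hat x\|^2\le(1+s)\inf_{u\in U}\big\{\|x^*-u\|^2+\gamma(u)\big\}.\tag{6}$$
For a finitely supported distribution $\pi$ on $U$ with mean $\bar u$, let $V_o(\pi)=\sum_u\pi_u|u-\bar u|_o^2$, and define $V_h(\pi)$ likewise. The deciding condition is
$$V_h(\pi)\le s\Big(V_o(\pi)+\sum_u\pi_u\gamma(u)\Big)\qquad\text{for every such }\pi.\tag{7}$$

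*Sufficiency.* Assume (7), and first let $U$ be finite. Let $\pi$ minimize the convex quadratic function
$$J(\pi)=\sum_u\pi_u\big(\rho(u)+\gamma(u)\big)-\frac{V_h(\pi)}s ,\tag{8}$$
and let $y$ be its mean. The derivative of $J$ toward the point mass at $u$ is nonnegative, so
$$\rho(u)+\gamma(u)-\frac{|u-y|_h^2}{s}\ge J(\pi).$$
Also $\sum_u\pi_u\rho(u)=\rho(y)+V_o(\pi)$, so (7) gives $J(\pi)\ge\rho(y)$. Hence $y\in Y(u,s,\gamma(u))$ for every $u$.

For general $U$, apply this argument to finite subsets. The compact sets $Y(u,s,\gamma(u))$ have the finite intersection property, and so have a common point. Let $\hat x$ be the common point of least norm. Then (5) gives (6).

*Necessity.* Suppose a method guarantees (6). Given $\pi$ with mean $\bar u$, let $y$ be its output when $x^*=\bar u$. It has the same output on all of $\bar u+W^\perp$. Lemma 1 and $\rho(y)\ge0$ then give
$$|u-y|_h^2\le s\big(|u-\bar u|_o^2+\gamma(u)\big)\qquad(u\in U).$$
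Average over $\pi$ and use $V_h(\pi)\le\sum_u\pi_u|u-y|_h^2$ to obtain (7). We have proved:

**Theorem 1.** *For any $A,\Psi,U$, any $s>0$ and any penalty $\gamma\ge0$, some method guarantees (6) if and only if (7) holds. In that case $\hat x$ can be taken in $\overline{\operatorname{conv}}\,U$. For finite $U$, it can be taken to be the mean of a minimizer of (8).*

On a subspace, this removes the invertibility assumption from (1).

**Corollary 1 (Singular and nearly singular equations).** *Let $p=\sum_ip_iv_i$ minimize $\rho$ over $S$. For $s>0$, put $\hat x=\sum_i\min\{1,s/\sigma_i\}\,p_iv_i$, where $s/0=\infty$ and $s/\infty=0$. Then*
$$\|x^*-\hat x\|^2\le(1+s)\|x^*-\Pi x^*\|^2+\sum_{i:\ \sigma_i>s}\Big(1-\frac s{\sigma_i}\Big)\langle x^*,v_i\rangle^2 .\tag{9}$$
*No method guarantees (9) with one of the coefficients $1-s/\sigma_i$ lowered.*

*Proof.* Take $U=S$. For $u=\sum_iu_iv_i$, put $\gamma(u)=\sum_i\gamma_iu_i^2$, where
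$$\gamma_i=\max\{0,(1-\theta_i)/s-\theta_i\}.$$
Since $\rho(u)=\rho(p)+\sum_i\theta_i(u_i-p_i)^2$, we can check $\hat x\in Y(u,s,\gamma(u))$ coordinate by coordinate.

The cases $\sigma_i\le s$ and $\sigma_i=\infty$ are immediate. Otherwise put $t=s/\sigma_i\in(0,1)$. After division by $\theta_i$, the required inequality is
$$(1-t)^2p_i^2+\frac{(u_i-tp_i)^2}{t}\le(u_i-p_i)^2+\Big(\frac1t-1\Big)u_i^2 .$$
The right side exceeds the left by $t(1-t)p_i^2$. Thus (6) holds.

The infimum in (6) equals
$$\|x^*-\Pi x^*\|^2+\sum_i\frac{\gamma_i}{1+\gamma_i}\langle x^*,v_i\rangle^2 ,$$
and $(1+s)\gamma_i/(1+\gamma_i)=1-s/\sigma_i$ when $\sigma_i>s$. This proves (9).

Lowering a coefficient amounts to lowering a positive $\gamma_i$. Then (7) fails for the uniform distribution on $\{\pm v_i\}$. ∎

Notes:

- Under the assumptions of (1), $p=\bar x$. Letting $s$ decrease to $\sigma(G_2)$ in (9) recovers (1).
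- For smaller $s$, only the badly observed directions incur a penalty.
- Optimality of linear regularization under quadratic constraints goes back to Melkman and Micchelli [11]. Theorem 1 needs neither a subspace nor a quadratic penalty.
- The objective (8) resembles Q-aggregation in regression [12]. Here only the hidden variance is subtracted.

### 2.4 Two Shortcomings of Theorem 1

1. One value of $s$ serves all of $U$. Without a penalty, a single badly separated pair of candidates spoils the bound even when $x^*$ is far from both.
2. Condition (7) ranges over distributions, and so is less explicit than (1).

For $\gamma=0$, Lemma 2 removes both shortcomings.

### 2.5 Main Results: The Local Bound

For $u\in U$, define
$$\tau(u)=\sup_{\tilde u\in U,\ \tilde u\ne u}\frac{|u-\tilde u|_h^2}{|u-\tilde u|_o^2}\in[0,\infty].\tag{10}$$

*Upper bound.* Take finitely many pairs $(u_i,s_i)$ with $u_i\in U$ and $\tau(u_i)<s_i<\infty$. Applying (10) at both $u_i$ and $u_j$ gives
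$$\max\{1/s_i,1/s_j\}\,|u_i-u_j|_h^2\le|u_i-u_j|_o^2 .$$
Put $f_i(y)=\rho(y)+|u_i-y|_h^2/s_i-\rho(u_i)$. For any probabilities $\pi_i$, with $\bar u=\sum_i\pi_iu_i$, Lemma 2 gives
$$\sum_i\pi_if_i(\bar u)=\sum_i\frac{\pi_i}{s_i}|u_i-\bar u|_h^2-V_o(\pi)\le\frac12\sum_{i,j}\pi_i\pi_j|u_i-u_j|_o^2-V_o(\pi)=0 .$$
The function $\sum_i\pi_if_i(y)$ is continuous, convex in $y$ and linear in $\pi$. By the minimax theorem,
$$\min_{y\in\operatorname{conv}\{u_i\}}\ \max_if_i(y)=\max_\pi\ \min_{y\in\operatorname{conv}\{u_i\}}\sum_i\pi_if_i(y)\le0 .$$
So the sets $Y(u_i,s_i,0)$ intersect. By compactness, there is a vector
$$\hat x\in\bigcap_{u\in U}\ \bigcap_{\tau(u)<s<\infty}Y(u,s,0).\tag{11}$$
(If $\tau\equiv\infty$, read the intersection as $\overline{\operatorname{conv}}\,U$.) Apply (5) and let $s$ decrease to $\tau(u)$. This gives $\|x^*-\hat x\|^2\le(1+\tau(u))\|x^*-u\|^2$ whenever $\tau(u)<\infty$.

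*Lower bound.* Suppose a method is exact on $U$ and guarantees $\|x^*-\hat x\|\le K\|x^*-u\|$ for one given $u\in U$. Since $m<n$, there is a nonzero $z\in W^\perp$. For $x^*=u+z$ the method returns $u$, so $K\ge1$.

Now take $\tilde u\in U$ different from $u$, and put $v=u-\tilde u$. Exactness forces $v_o\ne0$. If $v_h\ne0$, let
$$x^*=\tilde u+\frac{\|v\|^2}{|v|_h^2}\,v_h .\tag{12}$$
This vector has the same data as $\tilde u$, so the method returns $\tilde u$. Direct calculation gives
$$\|x^*-\tilde u\|=\frac{\|v\|^2}{|v|_h},\qquad\|x^*-u\|=\frac{\|v\|\,|v|_o}{|v|_h}.$$
Hence $K^2\ge1+|v|_h^2/|v|_o^2$. This also holds if $v_h=0$, because $K\ge1$. Taking the supremum over $\tilde u$ completes the proof of the main result.

**Theorem 2.** *Let $A$ and $U$ be arbitrary, and let $\Psi$ have $m<n$ columns.*

*(a) For every $x^*$, the intersection (11) is a nonempty subset of $\overline{\operatorname{conv}}\,U$ that depends on $x^*$ only through $c$. Each of its points satisfies*
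$$\|x^*-\hat x\|\le\sqrt{1+\tau(u)}\;\|x^*-u\|\qquad\text{for all }u\in U\text{ with }\tau(u)<\infty .\tag{13}$$

*(b) If a method is exact on $U$ and guarantees $\|x^*-\hat x\|\le K\|x^*-u\|$ for some $u\in U$, then $K\ge\sqrt{1+\tau(u)}$.*

**Proposition 1 (Comparison with the earlier bounds).** *Let $\Psi=\Phi$ and $U\subseteq S$.*

*(a) If $I-\Pi A$ is invertible, then $\tau(u)\le\sigma(G_2)$ for all $u\in U$. If moreover $U=S$, equality holds and $\bar x$ is the only point of (11).*

*(b) If $\|\Pi A\|\le\alpha<1$, then $1+\tau(u)\le1/(1-\alpha^2)$.*

*Proof.* (a) By Lemma 3, the maximum of $|v|_h^2/|v|_o^2$ over nonzero $v\in S$ is $\sigma(G_2)$. If $U=S$, take $u=\bar x$ in (4). Since $\rho(\bar x)=0$, both parts of $\hat x-\bar x$ vanish.

(b) For $v\in S$ we have $L^*v\in W$. Therefore $|v|_h\le\|v-L^*v\|=\|A^*\Pi v\|\le\alpha\|v\|$. ∎

Notes:

- Any bound with a finite constant at each point of $U$ forces exactness on $U$. So if $\tau$ is finite everywhere, (13) dominates every such bound.
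- For $U\subsetneq S$, the smaller constant multiplies the distance to $U$, which may exceed the distance to $S$.
- The minimax step follows Minty's approach to Kirszbraun's extension theorem [13]. That theorem was used to construct stable decoders in [14].
- Applied to the map $u_o\mapsto u_h$, Kirszbraun's theorem would give (13) with $\sup_u\tau(u)$ in place of $\tau(u)$, for an output that need not lie in the hull. I have not seen that consequence stated. Lemma 2 is what permits a separate constant at each point.

## 3. Applications and Comparisons

### 3.1 Choosing Among Sets of Basis Functions

Let $S_1,\dots,S_q$ be competing nonzero subspaces. Bound (1) cannot decide among them, because the distances $\operatorname{dist}(x^*,S_j)$ are unknown. Define
$$s_j=\max_{l}\ \sup_{0\ne v\in S_j+S_l}\frac{|v|_h^2}{|v|_o^2}.$$
Each supremum is a generalized eigenvalue of a problem of order at most $\dim S_j+\dim S_l$.

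**Corollary 2.** *If all $s_j$ are finite, a single method guarantees*
$$\|x^*-\hat x\|\le\min_j\sqrt{1+s_j}\;\operatorname{dist}(x^*,S_j).$$
*Any method that guarantees $\|x^*-\hat x\|\le\min_jK_j\operatorname{dist}(x^*,S_j)$, with all $K_j$ finite, has $K_j\ge\sqrt{1+s_j}$ for every $j$.*

*Proof.* For $U=\bigcup_jS_j$ we have $\sup_{u\in S_j}\tau(u)=s_j$. Apply Theorem 2. ∎

Only pairs of subspaces enter these constants, so the projected equation on $S_1+\dots+S_q$ may be singular.

If every $s_j>0$, it suffices to find $y\in S_1+\dots+S_q$ satisfying
$$\rho(y)+\sup_{u\in S_j}\Big\{\frac{|u-y|_h^2}{s_j}-\rho(u)\Big\}\le0,\qquad j=1,\dots,q .$$
The expression in braces is a concave quadratic in $u$, so its supremum is explicit. Each $j$ contributes one convex quadratic constraint on $y$, together with linear equations if that quadratic is degenerate.

### 3.2 Bound (1) vs. Theorem 2 in an Exploration Case

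This example adapts the two-state example of Tsitsiklis and Van Roy [15].

- There are $k$ pairs of states, and $\xi$ is uniform.
- The basis function $\phi_j$ equals $(1,2)$ on pair $j$ and zero elsewhere. Take $\Psi=\Phi$.
- Every transition leads to the second state of a uniformly chosen pair. Let $P$ be the transition matrix and $A=\alpha P$, with $0\le\alpha<1$.
- $U$ consists of the combinations of at most $d$ basis functions, where $1\le d<k/2$.

Put $v=\sum_j\phi_j$, let $\mathbf 1$ be the vector of ones, and let $f$ equal $(0,2)$ on every pair. Then
$$Ax=\alpha\langle f,x\rangle\mathbf 1,\quad\Pi\mathbf 1=\tfrac35v,\quad\Pi Av=\tfrac65\alpha v,\quad\|v\|^2=\tfrac52,\quad\|(I-\Pi)f\|^2=\tfrac25 .$$
The identity $\sigma(G_2)=\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|^2$ from [1] gives
$$\sigma(G_2)=\frac{9\alpha^2}{(5-6\alpha)^2}.$$
The constant in (1) is unbounded near $\alpha=5/6$, where the projected equation is singular. Convexifying $U$ does not help, since $\operatorname{conv}U=S$.

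If $x\in S$ is orthogonal to $v$, then $\langle x,\mathbf 1\rangle=0$. Hence $A^*x=0$ and $x=L^*x\in W$. It follows that $|x|_h\le|\langle x,v\rangle|/\|v\|$ for all $x\in S$.

A difference $x$ of two points of $U$ has at most $2d$ nonzero coefficients, so Cauchy–Schwarz gives $|x|_h^2\le(2d/k)\|x\|^2$. Theorem 2 now yields, for every $\alpha\in[0,1)$,
$$\|x^*-\hat x\|\le\sqrt{\frac{k}{k-2d}}\;\operatorname{dist}(x^*,U).$$

### 3.3 TD(λ) without the Matrix $R$

Yu and Bertsekas note the difficulty of estimating $R$ when $\lambda>0$. Without exploration, there is an explicit substitute.

Let $\xi$ be an invariant distribution of a stochastic matrix $P$. Let $\alpha,\lambda\in[0,1]$ satisfy $\alpha\lambda<1$, and put
$$A=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell(\alpha P)^{\ell+1},\qquad\bar R=\frac{\alpha^2(1-\lambda)}{1-\alpha^2\lambda^2}\Big[(1-\lambda)B+\lambda(M+M')\Big].$$

**Proposition 2.** *In this setting, with $\Psi=\Phi$:*

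*(a) $R\preceq\bar R\preceq\|A\|^2B$.*

*(b) Replace $R$ by $\bar R$ in $\Gamma$, define $|\cdot|_o$ by (2), and put $|x|_h^2=\|x\|^2-|x|_o^2$. Then the sufficiency part of Theorem 1 and Theorem 2(a) remain valid.*

*(c) There are finite chains with the same stationary law of the feature sequence whose matrices $R$ converge to $\bar R$.*

*Proof.* (a) We have $A=\alpha(\lambda A+(1-\lambda)I)P$ and $\|P\|=1$. Hence
$$\|A^*v\|\le\alpha\|\lambda A^*v+(1-\lambda)v\| .$$
Squaring with $v=\Phi r$ and rearranging gives $R\preceq\bar R$. For the other inequality, substitute $M+M'\preceq2\|A\|B$ and $\|A\|=\alpha(1-\lambda)/(1-\alpha\lambda)$.

(b) Formula (2) equals $\sup_r\{2r'\Phi'\Xi Lx-r'\Gamma r\}$, which cannot increase when $\Gamma$ increases. So the two new forms are positive semidefinite and sum to $\|\cdot\|^2$. The proofs of (5) and of both upper bounds use nothing more.

(c) Let $(i_t)$ be the stationary chain, let $\phi(i)'$ be row $i$ of $\Phi$, and put
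$$z_t=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell\alpha^{\ell+1}\phi(i_{t-\ell-1}).$$
Then $\mathbb E[z_t\phi(i_t)']=M$ and $z_{t+1}=\alpha\lambda z_t+\alpha(1-\lambda)\phi(i_t)$. Stationarity gives $\mathbb E[z_tz_t']=\bar R$.

Consider the chain whose states are the windows $(i_{t-T},\dots,i_t)$ of positive probability, with features $\phi(i_t)$. The rows of its matrix $A^*\Phi$ are $\mathbb E[z_t'\mid i_{t-T},\dots,i_t]$. These converge uniformly to $z_t'$ as $T\to\infty$, so its matrix $R$ tends to $\bar R$. ∎

For $U=S$ and invertible $I-\Pi A$, this gives (1) with $\bar R$ in place of $R$. The factor of [4] uses $\|A\|^2B$ there, so the new factor is never larger.

### 3.4 Methods That See More Than the Low Order Data

Theorem 2(b) restricts methods to the vector $c$. For $\lambda=0$, even the full law of an observed transition does not improve the worst case for given $B$ and $M$, if general state spaces are allowed.

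Fix $0<\alpha<1$, matrices $B,M$ that arise from a stationary chain with $A=\alpha P$, and a set of coefficient vectors defining $U\subseteq S$. Let $\bar\tau$ be (10) computed with $\bar R=\alpha^2B$. Consider all stationary chains, on general state spaces, with these $B,M$ and with square-integrable random costs $g_t$. Proposition 2(b) carries over to $L_2(\xi)$, because its compactness argument takes place in $S$. So the factor $\sqrt{1+\bar\tau(u)}$ is attained on this class whenever it is finite.

**Proposition 3.** *Suppose a procedure maps the law of $(\phi(i_t),g_t,\phi(i_{t+1}))$ to a function of the features, and is exact on $U$ throughout this class. If $\bar\tau(u)>0$, the supremum of $\|x^*-\hat x\|/\|x^*-u\|$ over the class is at least $\sqrt{1+\bar\tau(u)}$.*

*Proof.* As in [5], we compare two problems with the same observations, one of which has its solution in $U$.

Let $(\phi_t)$ be a centered stationary Gaussian Markov process with $\mathbb E[\phi_t\phi_t']=B$ and $\alpha\mathbb E[\phi_t\phi_{t+1}']=M$. It exists because these second moments come from a stationary chain.

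The first problem has state $i_t=(\phi_{t-1},\phi_t)$ and features $\phi_t$. Here $A^*\phi=\alpha\phi_{t-1}$, so $R=\bar R$, and $W$ is spanned by the components of $\phi_t-\alpha\phi_{t-1}$. Choose $\tilde u\in U$ such that $v=u-\tilde u$ has $v_h\ne0$. Define $x^*$ by (12), and use the cost $g_t=x^*(i_t)-\alpha x^*(i_{t+1})$.

The function $e=x^*-\tilde u$ is linear in the state and orthogonal to $W$. So $e(i_t)-\alpha e(i_{t+1})$ is uncorrelated with $\phi_t$. These variables are jointly Gaussian and centered, hence
$$\mathbb E[g_t\mid\phi_t]=\tilde u(\phi_t)-\alpha\,\mathbb E[\tilde u(\phi_{t+1})\mid\phi_t].$$

The second problem has state $\phi_t$, and draws its cost from the conditional law of $g_t$ given $(\phi_t,\phi_{t+1})$. By the last display, its solution is $\tilde u$.

The two observed laws coincide, so the procedure returns $\tilde u$ for both. If $v_o=0$, the first problem has $x^*=u$, contradicting exactness. Otherwise its error ratio is $\|v\|/|v|_o$. Take the supremum over $\tilde u$. ∎

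## 4. Discussion

The new bounds:

- extend (1) to arbitrary approximation sets, with no contraction assumption;
- have pointwise optimal constants among methods that use the same data and are exact on the set;
- cover singular projected equations, with an exactly characterized additive term;
- need only $B$, $M$ and $c$ for TD(λ) without exploration when $U\subseteq S$, at the price of replacing $R$ by $\bar R$.

Their limits:

- The norm is weighted Euclidean, and sampling error is not analyzed.
- The approximation may leave $U$. Section 2.1 shows that this is unavoidable.
- Condition (11) is convex in $\hat x$ but may contain infinitely many constraints. No efficient algorithm is claimed for general sets or for exponentially large unions of subspaces.
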